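\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\field}{\mathbb K}
\newcommand{\RR}{\mathscr R}
\newcommand{\CC}{\mathscr C}
\newcommand{\EE}{\mathscr E}
\newcommand{\Ri}{\RR^{-1}}
\newcommand{\Ci}{\CC^{-1}}
\newcommand{\allr}{\mathbf m}
\newcommand{\allc}{\mathbf n}
\newcommand{\row}{\operatorname{Row}}
\newcommand{\col}{\operatorname{Col}}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}

\title{U-match from one rank factorization: short proofs of the inner identities, lazy retrieval, and global duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A U-match decomposition of an $m\times n$ matrix $D$ over a field is an equation $\RR M=D\CC$, where $\RR$ and $\CC$ are upper unitriangular and $M$ has at most one nonzero entry per row and column. Hang, Giusti, Ziegelmeier and Henselman-Petrusek showed that a \emph{proper} decomposition is determined, through four \emph{inner identities}, by $D$, $M$ and the inverse of one square block of $\RR$. From these data any row or column of $\RR^{\pm1}$ or $\CC^{\pm1}$ can be retrieved with at most one triangular solve, in $O(mn)$ time.

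We give a short, self-contained proof. Discarding the zero rows and columns of $M$ leaves a rank factorization $D=L\Lambda U$. Its pivot rows determine $U$, its pivot columns determine $L$, and the identities and the retrieval procedure follow. Squaring the same factorization proves the accompanying global duality theorem: a degree-preserving U-match decomposition of a filtered boundary matrix yields Jordan bases, and hence generators for persistent (co)homology.

\medskip
\noindent\textbf{Key words} persistent homology, matrix reduction, U-match, rank factorization
\end{abstract}

\section{Introduction}

Representatives of persistent (co)homology classes are rows and columns of the triangular matrices that reduce a boundary matrix. These triangular matrices are often too large to keep in memory. The U-match scheme of Hang, Giusti, Ziegelmeier and Henselman-Petrusek \cite{HGZH} keeps a single block of one of them, and computes everything else on request.

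\subsection{U-match reviewed}

The main theorem behind the scheme concerns a proper U-match decomposition $\RR M=D\CC$ (definitions appear in \S\ref{sec:notation}). It has two parts.
\begin{enumerate}
\item \emph{Inner identities} \cite[\S7.1]{HGZH}. Each of $\RR$, $\Ri$, $\CC$, $\Ci$ has an explicit expression in $D$, $M$, and the inverse $S$ of the pivot block of $\RR$.
\item \emph{Lazy retrieval} \cite[\S8.2]{HGZH}. Given $D$, $M$ and $S$, any row or column of these four matrices costs at most one triangular solve and $O(mn)$ time.
\end{enumerate}
The link with persistence is a further theorem on \emph{global duality} \cite[\S9]{HGZH}. If $D$ is a filtered boundary matrix and $\RR$, $\CC$ preserve degree, then Jordan bases for $D$ can be assembled from the rows and columns of the four matrices.

\subsection{One factorization}

In the product $D=\RR M\Ci$, only the pivot columns $L$ of $\RR$ and the pivot rows $U$ of $\Ci$ meet a nonzero entry of $M$. Thus
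\[
D=L\Lambda U,
\]
where $\Lambda$ is the pivot block of $M$. The rest of $\RR$ and $\Ci$ does not affect the product. Filling it with unit vectors gives a proper decomposition. When $D^2=0$, it can instead be filled so that the two outer factors are inverse to one another, and this gives a Jordan basis.

\section{Contributions}

We derive all three statements, at full strength, from $D=L\Lambda U$. No result of \cite{HGZH}, or of persistence theory, is assumed. The original proofs are also elementary, and the gain lies in the steps that become unnecessary.
\begin{enumerate}
\item The original proof of the inner identities first shows that the pivot block of $D$ is invertible, by an induction that deletes rows and columns. It then works out block forms for $\Ri D$ and $D\CC$ and verifies the formulas in turn \cite[\S7, Appendix A]{HGZH}. Here we restrict one equation to its pivot rows and to its pivot columns. Invertibility comes out of the same calculation.
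\item The original proof of lazy retrieval uses a separate triangularity lemma and a table of sixteen kinds of look-up. Here triangularity is automatic, and one argument treats every look-up. That argument also covers products with arbitrary vectors, and gives a time bound linear in the size of the stored data.
\item The original proof of global duality quotes the corresponding theorem on $R=DV$ decompositions from \cite{CEM,SMV}. Here it follows directly from the equation $UL=0$.
\end{enumerate}

\section{Organization}

We discuss earlier work in \S\ref{sec:literature} and fix notation in \S\ref{sec:notation}. The rank factorization appears in \S\ref{sec:factorization}. The two parts of the main theorem are proved in \S\ref{sec:blocks} and \S\ref{sec:retrieval}. Global duality is proved in \S\ref{sec:duality}, which depends only on \S\ref{sec:notation} and \S\ref{sec:factorization}.

\section{Related literature}
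\label{sec:literature}

The closest work is \cite{HGZH}, which contains the only earlier proof of the main theorem that we know. Some of our intermediate equations appear there in equivalent forms; for instance, $A=\Lambda T$ below is equivalent to a formula for the pivot block of $\CC$ in its Appendix A. U-match has since been applied to persistent relative homology in \cite{LHZ}.

Our tools are classical. A rank factorization with echelon outer factors and a permutation between them is a generalized Bruhat decomposition \cite{MH,DPS}, and $D=L\Lambda U$ is a variant of it. Recovering a matrix from its pivot rows and columns is the idea of the skeleton decomposition; see \cite{SM}. Back-substitution with a running sum, used in \S\ref{sec:retrieval}, is a standard device for semiseparable systems \cite{OT,CO}. The practice of recomputing reduced rows instead of storing them comes from Ripser \cite{Bauer}.

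Triangular Jordan bases for filtered complexes go back to Barannikov \cite{Barannikov}. Their extraction from a matrix reduction, and the dual statement for cohomology, are treated in \cite{CEM,SMV}; see also \cite{MPS}. The disjointness of pivot rows and pivot columns is likewise well known, and underlies the tri-partition of \cite{EO}. The passage from a Jordan basis to generators (Corollary \ref{cor:generators}) is the standard one, included for completeness.

\section{Notation and conventions}
\label{sec:notation}

We largely keep the notation of \cite{HGZH}. Matrices have entries in a field $\field$, and $\allr=(1,\dots,m)$. The submatrix of $X$ on rows $\sigma$ and columns $\tau$ is $X_{\sigma\tau}$, and $\nnz(X)$ is the number of nonzero entries of $X$. The symbol $\equiv$ means equality after rows and columns are arranged as their labels indicate.

A \emph{matching matrix} has at most one nonzero entry in each row and each column. A \emph{U-match decomposition} of $D\in\field^{m\times n}$ is an equation
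\[
\RR M=D\CC
\]
with $M$ a matching matrix and $\RR$, $\CC$ upper unitriangular. The \emph{pivot rows} $\rho$ and \emph{pivot columns} $\kappa$ are the increasing sequences that index the nonzero rows and columns of $M$. They have a common length $k$, and their complements are $\bar\rho$ and $\bar\kappa$.

The decomposition is \emph{proper} if the non-pivot columns of $\RR$ and the non-pivot rows of $\CC$ are those of the identity:
\[
\RR_{\allr\bar\rho}=I_{\allr\bar\rho},
\qquad
\CC_{\bar\kappa\allc}=I_{\bar\kappa\allc}.
\]
A vector fixed by an invertible matrix is fixed by its inverse, so the same two conditions then hold for $\Ri$ and $\Ci$.

\section{The pivot factorization}
\label{sec:factorization}

Given any U-match decomposition, put
\[
L=\RR_{\allr\rho},\qquad
\Lambda=M_{\rho\kappa},\qquad
U=(\Ci)_{\kappa\allc},\qquad
S=(\RR_{\rho\rho})^{-1},\qquad
T=(\Ci)_{\kappa\kappa}.
\]
Principal submatrices of upper unitriangular matrices are upper unitriangular, so $S$ exists and $T$ is upper unitriangular. The matrix $\Lambda$ is invertible, since it has exactly one nonzero entry per row and column.

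\begin{lemma}
\label{lem:pivot}
For all $X\in\field^{m\times m}$ and $Z\in\field^{n\times n}$ one has $XMZ=X_{\allr\rho}\,\Lambda\, Z_{\kappa\allc}$. In particular,
\begin{equation}
D=L\Lambda U.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
$M$ vanishes outside the block $M_{\rho\kappa}$, and $D=\RR M\Ci$.
\end{proof}

\section{Inner identities}
\label{sec:blocks}

\begin{theorem}[Inner identities]
\label{thm:inner}
Let $\RR M=D\CC$ be a proper U-match decomposition, and set $A=SD_{\rho\kappa}$. Then $A=\Lambda T=(\Ri D)_{\rho\kappa}$, both $A$ and $D_{\rho\kappa}$ are invertible, and
\begin{align*}
\Ci&\equiv
\begin{array}{c|c}
 & \allc\\ \hline
\kappa & \Lambda^{-1}SD_{\rho\allc}\\
\bar\kappa & I_{\bar\kappa\allc}
\end{array}
&
\CC&\equiv
\begin{array}{c|cc}
 & \kappa & \bar\kappa\\ \hline
\kappa & A^{-1}\Lambda & -A^{-1}SD_{\rho\bar\kappa}\\
\bar\kappa & 0 & I
\end{array}
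\\[1em]
\RR&\equiv
\begin{array}{c|cc}
 & \bar\rho & \rho\\ \hline
\allr & I_{\allr\bar\rho} & D_{\allr\kappa}A^{-1}
\end{array}
&
\Ri&\equiv
\begin{array}{c|cc}
 & \bar\rho & \rho\\ \hline
\bar\rho & I & -D_{\bar\rho\kappa}(D_{\rho\kappa})^{-1}\\
\rho & 0 & S
\end{array}
\end{align*}
\end{theorem}

\begin{proof}
Restrict \eqref{eq:key} to rows $\rho$, and separately to columns $\kappa$:
\[
D_{\rho\allc}=S^{-1}\Lambda U,
\qquad
D_{\allr\kappa}=L\Lambda T.
\]
Columns $\kappa$ of the first equation give $A=\Lambda T$, which equals $(M\Ci)_{\rho\kappa}=(\Ri D)_{\rho\kappa}$. Hence $A$ and $D_{\rho\kappa}=S^{-1}A$ are invertible, and the two equations become
\begin{equation}
U=\Lambda^{-1}SD_{\rho\allc},
\qquad
L=D_{\allr\kappa}A^{-1}.
\label{eq:LU}
\end{equation}
Properness supplies the other rows of $\Ci$ and the other columns of $\RR$, which proves the two identities on the left. In the block orders $(\kappa,\bar\kappa)$ and $(\bar\rho,\rho)$, these two matrices are block triangular:
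\[
\begin{pmatrix}\Lambda^{-1}A&\Lambda^{-1}SD_{\rho\bar\kappa}\\0&I\end{pmatrix},
\qquad
\begin{pmatrix}I&D_{\bar\rho\kappa}A^{-1}\\0&S^{-1}\end{pmatrix}.
\]
Their inverses are the matrices on the right, because $A^{-1}S=(D_{\rho\kappa})^{-1}$.
\end{proof}

\begin{remark}
Properness is not needed for \eqref{eq:LU}. Substituting \eqref{eq:LU} into \eqref{eq:key} gives the skeleton decomposition $D=D_{\allr\kappa}(D_{\rho\kappa})^{-1}D_{\rho\allc}$.
\end{remark}

\section{Compressed storage and lazy retrieval}
\label{sec:retrieval}

We store only $D$, $M$ and $S$. As in \cite[\S8.1]{HGZH}, we assume direct access to their rows and columns, so the nonzero entries of a row or column can be read in constant time each. Working vectors are held as arrays. Field operations and index look-ups have unit cost.

\begin{theorem}[Lazy retrieval]
\label{thm:retrieval}
Let $\RR M=D\CC$ be a proper U-match decomposition of $D\in\field^{m\times n}$. Given $D$, $M$ and $S$, one can multiply any of $\RR$, $\Ri$, $\CC$, $\Ci$ by a vector, on either side, with at most one triangular solve and in total time
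\[
O\bigl(m+n+\nnz(D)+\nnz(S)\bigr).
\]
No solve is needed for $\Ci$ or for $(\Ri)_{\rho\allr}$. In particular, every row and column of the four matrices can be retrieved with at most one triangular solve, in $O(mn)$ time.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:inner}, apart from blocks equal to $0$, $I$ or $S$, the matrices $\Ci$, $\CC$, $\RR$, $\Ri$ consist respectively of
\[
\Lambda^{-1}SD_{\rho\allc},\qquad
A^{-1}\begin{pmatrix}\Lambda&-SD_{\rho\bar\kappa}\end{pmatrix},\qquad
D_{\allr\kappa}A^{-1},\qquad
-D_{\bar\rho\kappa}A^{-1}S.
\]
Apply the factors to the vector one at a time. Multiplication by $\Lambda^{\pm1}$, $S$ or a block of $D$ takes one pass through the stored entries. The remaining factor $A^{-1}=T^{-1}\Lambda^{-1}$ occurs at most once, and does not occur in $\Ci$ or $(\Ri)_{\rho\allr}$. It requires one solve with the unitriangular matrix $T$.

This solve also takes one pass. Since $T=\Lambda^{-1}SD_{\rho\kappa}$, we have $T[i,j]=g_ih_j$, where $g_i=\row_i(\Lambda^{-1}S)$ is a rescaled row of $S$ and $h_j=\col_j(D_{\rho\kappa})$. To solve $Tx=b$ or $yT=b$, start from $w=0$ and run the corresponding loop:
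\begin{align*}
&\text{for } i=k,\dots,1: && x[i]\gets b[i]-g_iw, && w\gets w+x[i]\,h_i;\\
&\text{for } j=1,\dots,k: && y[j]\gets b[j]-wh_j, && w\gets w+y[j]\,g_j.
\end{align*}
At the start of a step, $g_iw=\sum_{j>i}T[i,j]\,x[j]$ in the first loop and $wh_j=\sum_{i<j}y[i]\,T[i,j]$ in the second. The loops are therefore ordinary back and forward substitution. Each reads every row of $S$ and every pivot column of $D$ once, which gives the time bound.

For the last assertion, take the vector to be a unit vector and note that $\nnz(S)\le k^2\le mn$.
\end{proof}

\begin{remark}
In \cite{HGZH} the $O(mn)$ bound is inferred from the sizes of the matrices involved. However, $A$ is not stored, and forming it by ordinary dense multiplication takes on the order of $k^3$ operations. The running sum $w$ lets us carry out the solve without forming $A$ or $T$.
\end{remark}

\section{Lazy global duality}
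\label{sec:duality}

Let $D\in\field^{n\times n}$ be the boundary matrix of a chain complex with homogeneous basis $e_1,\dots,e_n$, filtered by the subcomplexes $F_t=\langle e_1,\dots,e_t\rangle$. Thus $D$ is strictly upper triangular and $D^2=0$. A matrix is \emph{$0$-graded} if it preserves degree; the inverse of such a matrix does too. A \emph{Jordan basis} is an invertible, upper triangular, $0$-graded matrix $J$ such that $J^{-1}DJ$ is a matching matrix.

The \emph{anti-transpose} $X^\perp$ is the transpose of $X$ with its rows and columns listed in reverse order. This involution reverses products, and preserves matching matrices and upper (uni)triangular matrices.

A \emph{right-reduction} $Y$ is an equation $B=DV$ in which $V$ is invertible and upper triangular, and the nonzero columns of $B$ have their lowest nonzero entries in distinct rows. We form $\EE_Y$ from $V$ as follows: whenever a column of $B$ has its lowest nonzero entry in row $i$, it replaces column $i$ of $V$.

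\subsection{Jordan bases}

\begin{theorem}[Global duality]
\label{thm:duality}
Let $\RR M=D\CC$ be a U-match decomposition, proper or not, of the boundary matrix $D$. Then
\[
Y:\ (\RR M)=D\CC
\qquad\text{and}\qquad
Y':\ \bigl((\Ci)^\perp M^\perp\bigr)=D^\perp(\Ri)^\perp
\]
are right-reductions, and $\rho$ and $\kappa$ are disjoint. If $\RR$ and $\CC$ are $0$-graded, then $J=\EE_Y$ and $J=(\EE_{Y'}^{\perp})^{-1}$ are Jordan bases, and in both cases $J^{-1}DJ$ has the same support as $M$.
\end{theorem}

\begin{proof}
By \eqref{eq:key}, $0=D^2=L\Lambda(UL)\Lambda U$. The columns of $L$ are independent, as are the rows of $U$, so
\[
UL=0.
\]
But $UL=(\Ci\RR)_{\kappa\rho}$, and $\Ci\RR$ has ones on its diagonal. Hence $\rho$ and $\kappa$ are disjoint.

Let $E$ be the upper unitriangular matrix obtained from $\CC$ by replacing its columns $\rho$ with $L$. The product $U\CC=I_{\kappa\allc}$ vanishes in columns $\rho$, by disjointness. Since $UL=0$, the replacement leaves this product unchanged, so $UE=I_{\kappa\allc}$. Thus $(E^{-1})_{\kappa\allc}=U$ and $E_{\allc\rho}=L$, and Lemma \ref{lem:pivot} gives
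\[
EME^{-1}=L\Lambda U=D.
\]

The nonzero columns of $\RR M$ are the vectors $M[i,j]\col_i(\RR)$ with $M[i,j]\ne0$. Their lowest nonzero entries lie in the distinct rows $i\in\rho$. So $Y$ is a right-reduction, and $\EE_Y=E\Delta$ for an invertible diagonal matrix $\Delta$. Therefore $\EE_Y^{-1}D\EE_Y=\Delta^{-1}M\Delta$, which has the support of $M$.

So far we have used only $D^2=0$. Anti-transposing $M\Ci=\Ri D$ shows that $Y'$ is a U-match decomposition of the square-zero matrix $D^\perp$. The argument above then shows that $Y'$ is a right-reduction and that $\EE_{Y'}^{-1}D^\perp\EE_{Y'}$ has the support of $M^\perp$. Anti-transposing back, $\EE_{Y'}^\perp D(\EE_{Y'}^\perp)^{-1}$ has the support of $M$.

Finally, each column of $\EE_Y$ is a nonzero multiple of the same column of $\RR$ or $\CC$, and each row of $\EE_{Y'}^\perp$ is a nonzero multiple of the same row of $\Ci$ or $\Ri$. Both matrices are therefore invertible and upper triangular, and they are $0$-graded when $\RR$ and $\CC$ are.
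\end{proof}

\subsection{Cycle and cocycle representatives}

\begin{corollary}
\label{cor:generators}
Suppose that $\RR$ and $\CC$ are $0$-graded, and let $J$ be either Jordan basis of Theorem \ref{thm:duality}. The persistence modules $H_*(F_t)$ and $H^*(F_n,F_{t-1})$ are direct sums of interval modules, with the following homogeneous generators and ranges of $t$:
\[
\begin{array}{c|c|c}
 & H_*(F_t) & H^*(F_n,F_{t-1})\\ \hline
M[i,j]\neq0 & \col_i(J),\quad i\le t<j & \row_j(J^{-1}),\quad i<t\le j\\
l\notin\rho\cup\kappa & \col_l(J),\quad l\le t & \row_l(J^{-1}),\quad t\le l
\end{array}
\]
The dual bases decompose the dual modules $H^*(F_t)$ and $H_*(F_n,F_{t-1})$.
\end{corollary}

\begin{proof}
The matrix $J$ is an isomorphism of filtered graded complexes from $(\field^n,J^{-1}DJ)$ to $(\field^n,D)$. Since $\rho$ and $\kappa$ are disjoint, the first complex is the direct sum of two kinds of filtered subcomplex. One kind is $\langle e_l\rangle$ with zero differential, for $l\notin\rho\cup\kappa$. The other is $\langle e_i,e_j\rangle$ for $M[i,j]\ne0$, where $e_j$ maps to a nonzero multiple of $e_i$. Here $i<j$, because $J^{-1}DJ$ is strictly upper triangular.

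A two-dimensional summand contributes to $H_*(F_t)$ exactly when its intersection with $F_t$ is $\langle e_i\rangle$, that is, when $i\le t<j$. It contributes to $H^*(F_n,F_{t-1})$ exactly when its cochains vanishing on $F_{t-1}$ are spanned by $e_j^*$, that is, when $i<t\le j$. A summand $\langle e_l\rangle$ contributes $e_l$ when $l\le t$, and $e_l^*$ when $t\le l$. The isomorphism carries each $e_s$ to $\col_s(J)$ and each $e_s^*$ to $\row_s(J^{-1})$.
\end{proof}

\begin{remark}
Take the cycles from the columns of $\EE_Y$ and the cocycles from the rows of $\EE_{Y'}^\perp$. Each is a multiple of a column of $\RR$ or $\CC$, or of a row of $\Ci$ or $\Ri$. If the decomposition is also proper, Theorem \ref{thm:retrieval} retrieves any one of them with at most one triangular solve.
\end{remark}

\section{Conclusion}

The factorization $D=L\Lambda U$ accounts for both the storage scheme and its use in persistence. Restricting it to the pivot rows and columns gives the inner identities of a proper decomposition, together with the one triangular matrix that retrieval requires. Squaring it, when $D$ is a boundary matrix, gives the relation $UL=0$ behind global duality.

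\end{document}
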